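# The limits of localization in Factorial hidden Markov models with large factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph Filter and Graph Smoother of Rimella and Whiteley have dimension-free error when the likelihood factors are weak. If a factor involves $k$ hidden variables, their analysis needs log-factors of size $O(1/k)$. We find the point beyond which this hypothesis cannot be relaxed. With at most $\Upsilon$ factors per variable, factors in $[\kappa,1/\kappa]$ and transition probabilities in $[\epsilon_-,\epsilon_+]$, the threshold as $k\to\infty$ is
$$(\Upsilon-1)\,\frac{\epsilon_+}{\epsilon_-}\,\sqrt{\frac{2k}{\pi}}\,\log\frac1\kappa=1 .$$
Below it, on every factor graph and for all data, the localization error decays exponentially in the radius and the error of the algorithms decays exponentially with depth inside a block. The left side is the optimal base of this decay. Above it, majority votes on a tree prevent any decay. For data drawn from the model, the two ingredients of the algorithms behave differently. Discarding distant factors is accurate under a condition that does not involve $k$. Factorizing across a block boundary can cause an error close to one at any depth, however weak the factors are.

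## 1 Introduction

Factorial hidden Markov models (FHMMs) were introduced by Ghahramani and Jordan (1997) to describe data driven by many independent hidden chains. Conditioning on the data couples the chains, and the cost of the forward-backward algorithm is exponential in their number. Boyen and Koller (1998) proposed replacing the filtering distribution at each step by a product over blocks. For a related class of models, Rebeschini and van Handel (2015) proved that the local error of this approximation is independent of dimension and decays away from the block boundary.

Rimella and Whiteley (2022) combined factorization with *localization*, in which the update of a block ignores distant likelihood factors. Their Proposition 1 shows that the localization error decays exponentially in the radius, and their theorems on the Graph Filter and Graph Smoother are built on it. Its hypothesis bounds the strength of a factor by a constant over the number of neighbours of a variable. They ask whether their assumptions can be loosened, and suggest the comparison theorems of Rebeschini and van Handel (2014) as a tool.

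The restriction comes from Dobrushin's condition, which charges a factor on $k$ variables $k-1$ times its strength (Simon, 1979). Sharp criteria are known for particular pairwise systems (Weitz, 2006; Ding, Song and Sun, 2023). For general factors, the closest earlier work is that of Barvinok (2024). For a product prior, he shows that the partition function has no complex zeros when the log-factors have Hamming Lipschitz constant at most $1/(3\Upsilon\sqrt{k-1})$, and that this order is optimal for zeros. Absence of zeros is a known route to decay of correlations (Regts, 2023), so the scale $k^{-1/2}$ for a single Bayes update should be credited to him. His result does not locate the threshold for localization, and it does not treat Markov dynamics or the Graph Filter.

### 1.1 Setting and Contributions

We work with arbitrary factor graphs, finite state spaces and bounded factors. We ask when the error can be made small by increasing the radius or the block size, uniformly in dimension and time.

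1. For arbitrary observations, the setting of Rimella and Whiteley, we find the threshold and the decay rate for large $k$, with the exact constant. Theorem 1 gives the upper bound and Theorem 2 gives matching examples. The hidden chains may mix slowly.
2. For observations drawn from the model, Theorem 3 shows that localization needs no restriction on $k$.
3. Theorem 4 shows that the Graph Filter admits no such improvement. In its example, approximating the factors on a block boundary is far worse than deleting them.

Section 2 defines the models and approximations. Sections 3 and 4 state and discuss the results, and Section 5 lists open questions. All proofs are in the appendices.

## 2 Factorial hidden Markov models and their approximations

### 2.1 The model

The hidden state is $X_t=(X^v_t)_{v\in V}\in\mathbb X^V$, with $V$ and $\mathbb X$ finite. Its coordinates are independent Markov chains with transition probabilities $p^v$. In particular, the initial law $\mu_0$ is a product. The emission density is
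$$g(x,y)=\prod_{f\in F}g^f(x^{N(f)},y),\qquad N(f)\subseteq V .$$
We write $\pi_{t|T}$ for the law of $X_t$ given $y_1,\dots,y_T$, and $\pi_T=\pi_{T|T}$. The total variation distance between marginals on $J\subseteq V$ is $\|\cdot\|_J$.

For $\Upsilon\ge2$, $\chi\ge1$ and $0<\kappa<1$, let $\mathcal M(\Upsilon,k,\chi,\kappa)$ be the class of models in which each variable lies in at most $\Upsilon$ factors, each factor has at most $k$ variables, and
$$\kappa\le g^f\le1/\kappa,\qquad \epsilon_-\le p^v\le\epsilon_+\quad\text{with }\epsilon_+/\epsilon_-=\chi .$$
Put
$$\delta=\log\frac1\kappa,\qquad \lambda=\frac{\chi-1}{\chi+1},\qquad \rho=2\Upsilon\chi(1-\kappa^2),$$
$$\theta=(\Upsilon-1)\,\chi\,\delta\,\sqrt{2k/\pi}. \tag{1}$$

### 2.2 Localization and factorization

Two variables are adjacent if they share a factor, and $\operatorname{dist}$ is the resulting graph distance. For $K\subseteq V$, let $F_m(K)$ be the set of factors containing a variable within distance $m$ of $K$.

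The *localized posterior* $\pi^{K,m}_{t|T}$ is the posterior computed after deleting, at all times, the factors outside $F_m(K)$. For $T=1$, its marginal on $K$ is the approximate Bayes update of Rimella and Whiteley.

Given a partition $\mathcal K$ of $V$ and a radius $m\ge0$, the *Graph Filter* starts from $\tilde\pi_0=\mu_0$. Let $\hat\pi_t$ be the one-step prediction from $\tilde\pi_{t-1}$. Then $\tilde\pi_t=\bigotimes_{K\in\mathcal K}\tilde\pi^K_t$, where $\tilde\pi^K_t\propto\hat g^K_t\,\hat\pi^K_t$ and
$$\hat g^K_t(x)=\sum_{z\in\mathbb X^{V\setminus K}}\hat\pi_t^{V\setminus K}(z)\prod_{f\in F_m(K)}g^f\big((x,z)^{N(f)},y_t\big). \tag{2}$$
The *Graph Smoother* $\tilde\pi_{t|T}$ applies the usual backward recursion within each block. Its marginal on $K$ is therefore the time-$t$ marginal of the path law proportional to
$$\mathbb P(X^K_{1:T}=x_{1:T})\prod_{s=1}^T\hat g_s^K(x_s). \tag{3}$$

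Let $\partial K$ be the set of variables in $K$ adjacent to a variable outside $K$. The *depth* of $J\subseteq K$ is $D=\operatorname{dist}(J,\partial K)$.

## 3 The threshold for arbitrary observations

**Theorem 1.** *In each of the two cases below, for every model in $\mathcal M(\Upsilon,k,\chi,\kappa)$, all observations, all partitions $\mathcal K$, all $m\ge 0$, all $1\le t\le T$ and all $J\subseteq K\in\mathcal K$ of depth $D$,*
$$\|\pi_{t|T}-\pi^{K,m}_{t|T}\|_J\le\sqrt{\frac{|J|}{k}}\;\mathcal E(m+1),\qquad \|\pi_{t|T}-\tilde\pi_{t|T}\|_J\le\sqrt{\frac{|J|}{k}}\;\mathcal E(D).$$

*(a) If $\rho<1/2$ and $\theta_0:=\Upsilon\chi\delta\sqrt{2k}<1$, one may take $\mathcal E(r)=\theta_0^{\,r+1}/(1-\theta_0)$.*

*(b) Fix $\Upsilon$, $\chi$ and $0<\theta<\theta_+<1$. There are $k_0$ and $C$, depending only on these numbers, such that for $k\ge k_0$ and $\kappa$ determined by (1) one may take $\mathcal E(r)=C\theta_+^{\,r}$.*

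The proof is in Appendix B. The filter is the case $t=T$. When $T=1$ the proof uses nothing about the transitions, so one may put $\chi=1$ and take any product prior.

Part (a) is explicit and holds for every $k$. By comparison, the hypothesis of Proposition 1 of Rimella and Whiteley forces $\delta=O(1/k)$, although it allows weakly dependent priors. Their bounds are linear in $|J|$, and their filtering and smoothing bounds contain a term that does not decay with depth.

Part (b) has the optimal constant, as the next result shows.

**Theorem 2.** *Fix $\Upsilon$, $\chi$ and $0<\theta_-<\theta$. There are $T$, $k_0$ and $c>0$ such that the following hold for $k\ge k_0$, $\kappa$ determined by (1), and $1\le j\le k$.*

*(a) For every $m$ there are a model in $\mathcal M(\Upsilon,k,\chi,\kappa)$, observations and a set $J=K$ of size $j$ with*
$$\|\pi_T-\pi^{K,m}_{T|T}\|_J\ge c\sqrt{j/k}\,\min\{1,\theta_-^m\}.$$
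*If $\chi=1$, one may take $T=1$.*

*(b) Let $\chi>1$. For every $D$ there are a model in $\mathcal M(\Upsilon,k,\chi,\kappa)$, observations, a block $K$ and a set $J\subseteq K$ of size $j$ and depth $D$ with*
$$\|\pi_T-\tilde\pi_T\|_J\ge c\sqrt{j/k}\,\min\{1,k^{-1/2}\theta_-^D\},$$
*for every $m$ and every partition containing $K$.*

The proof is in Appendix C. For $\theta<1$, the two theorems identify $\theta$ as the asymptotic base of the exponential decay. Part (a) also matches the prefactor $\sqrt{|J|/k}$. For $\theta>1$, the error on the variables of a single factor stays above a constant as $m$ or $D$ tends to infinity. No comparison theorem can therefore extend Proposition 1 of Rimella and Whiteley past $\theta=1+o(1)$.

The examples explain each term of (1). A factor shifts the mean of one of its variables by about $\delta$. A variable adds the shifts from $\Upsilon-1$ factors, and adding over time contributes $\sum_s\lambda^{|s|}=\chi$. A majority vote among $k$ variables then multiplies a small common bias by about $\sqrt{2k/\pi}$. This last mechanism is the one behind reliable computation with noisy gates (von Neumann, 1956; Evans and Schulman, 2003). Theorem 1 says that cycles, overlapping factors and larger state spaces give no asymptotically greater amplification.

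## 4 Observations drawn from the model

The observations in Theorem 2 are chosen adversarially. We now suppose that $Y_t=(Y^f_t)_{f\in F}$ is generated by the model. Its components are conditionally independent given $X_t$, and $g^f$ is the density of $Y_t^f$.

**Theorem 3.** *Suppose that $\rho<1/2$, and put*
$$\vartheta=\frac{(\Upsilon-1)\,\chi\tanh^2\delta}{1-\rho}<1 .$$
*For every $k$, every such model in $\mathcal M(\Upsilon,k,\chi,\kappa)$, all $K$, $m$ and $1\le t\le T$, and every function $G$ of $X^K_t$,*
$$\mathbb E\big[(\pi_{t|T}(G)-\pi^{K,m}_{t|T}(G))^2\big]\le\vartheta^{\,m+1}\operatorname{Var}G .$$

The proof is in Appendix D. Neither the hypothesis nor the bound involves $k$. The proof uses the comparison with erasure channels of Polyanskiy and Wu (2020). For $T=1$, their percolation bound gives decay on all factor graphs when $(\Upsilon-1)(k-1)\tanh^2\delta<1$. That condition is better than ours for small $k$ and large $\Upsilon$, but it fails for every fixed $\delta$ once $k$ is large.

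One might expect the Graph Filter to do at least as well, since it uses the observations on the block boundary. This is false.

**Theorem 4.** *For every $\kappa\in(0,1)$ and $\chi>1$ there is $h>0$ such that the following holds for all sufficiently large odd $n$ and every $D$. There are a model in $\mathcal M(2,n+1,\chi,\kappa)$ with $|\mathbb X|=4$, a block $K$, a set $J\subseteq K$ of size $n$ and depth $D$, and a fixed event $E\subseteq\mathbb X^J$ such that*
$$\mathbb E\,\|\pi_2-\tilde\pi_2\|_{\{v\}}\ge h/2\quad(v\in J),\qquad \mathbb E\big[\tilde\pi_2(E)-\pi_2(E)\big]\ge1-2e^{-nh^2/8},$$
*for every $m$ and every partition containing $K$.*

The proof is in Appendix E. In this model, for $D\ge 1$, deleting the factors that cross the boundary of $K$ gives $\pi^{J,D-1}_{2|2}$. If $\rho<1/2$, Theorem 3 bounds its root mean square error on any fixed event in $\mathbb X^J$ by $\vartheta^{D/2}$.

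The difference is one of bias. A localized posterior is a true conditional distribution, so it averages to the prior. A factorized posterior need not do so. In the example it has a small bias, of the same sign at every boundary variable, and majority votes carry that bias to any depth.

## 5 Conclusion

For large factors and arbitrary data, localization and the Graph Filter and Smoother share the threshold $\theta=1$. For data drawn from the model, the dependence on factor size disappears for localization and remains for factorization.

Three questions are left open. Our constant is sharp only as $k\to\infty$, and we do not determine the threshold at fixed $k$. We do not know whether the hypothesis of Theorem 3 can be weakened to smallness of $\Upsilon\chi\delta^2$. Finally, Theorem 4 does not identify the smallest $k$ at which the Graph Filter fails on data drawn from the model.

## Appendix A. Supporting results

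A *site* is a pair $i=(v,s)\in V\times\{1,\dots,T\}$. Write $N(f,s)=N(f)\times\{s\}$. For a function $R$ of all sites, $\operatorname{osc}_iR$ is the largest change in $R$ caused by changing the value at $i$ alone.

Call a law *admissible* if
$$\mu(x)\propto\prod_i\phi_i(x_i)\prod_{v,\,s<T}q_{v,s}(x_{v,s},x_{v,s+1})\prod_{f,s}\gamma_{f,s}(x_{N(f,s)}),$$
where $\phi_i\ge0$ is not identically zero, $1\le q_{v,s}\le\chi$ and $\kappa\le\gamma_{f,s}\le1/\kappa$. Call it *free* if all $\gamma_{f,s}$ are constant. A free law is a product of Markov chains. The posterior of $X_{1:T}$ is admissible, and remains so if factors are deleted.

To *pin* the sites in $U$ to $x_U$ is to replace their $\phi_i$ by indicators of these values. The resulting law $\mu^{x_U}$ is admissible and is a version of the conditional law.

We use one elementary fact repeatedly. If $\nu'\propto r\nu$ and $\sup r/\inf r\le b^2$, the odds of any event change by a factor of at most $b^2$, so
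$$\|\nu-\nu'\|\le\frac{b-1}{b+1}. \tag{4}$$

A *$p$-sparse set* is a random set $S$ of sites, independent of $X$, with $\mathbb P(i\in S)\le p$ for every $i$. Its sites need not be chosen independently. We write $\mathbb E_S$ for the average over $S$.

**Lemma 5.** *Let $\nu$ be free.*

*(i) The function $x_U\mapsto\nu^{x_U}(R)$ has oscillation at $(v,s)$ at most $\sum_{s'}\lambda^{|s-s'|}\operatorname{osc}_{(v,s')}R$.*

*(ii) If $S$ is $p$-sparse and each $G_S$ is a function of $X_S$, then $\operatorname{Var}_\nu(\mathbb E_SG_S)\le p\chi\,\mathbb E_S\operatorname{Var}_\nu G_S$.*

*Proof.* By (4), any two rows of a forward or backward transition matrix of a free law are within $\lambda$ in total variation. After changing the pinned value at $(v,s)$, couple the two versions of chain $v$ outwards from $s$. They differ at $s'$ with probability at most $\lambda^{|s-s'|}$, and the other chains are unaffected. This proves (i).

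Let $QR(x)=\mathbb E_S\,\nu^{x_S}(R)$. By (i), $\max_i\operatorname{osc}_iQR\le p\chi\max_i\operatorname{osc}_iR$. The operator $Q$ is self-adjoint on $L^2(\nu)$. Iterating the bound on an eigenfunction shows that its norm on centred functions is at most $p\chi$, as in Chen (1998). For $R=\mathbb E_SG_S$, Cauchy–Schwarz now gives
$$\operatorname{Var}_\nu R=\mathbb E_S\operatorname{Cov}_\nu\big(G_S,\nu^{X_S}(R)\big)\le(\mathbb E_S\operatorname{Var}_\nu G_S)^{1/2}(p\chi\operatorname{Var}_\nu R)^{1/2}.\qquad∎$$

The next lemma writes an admissible law as a mixture of free laws, with a loss that does not depend on $k$. The auxiliary variable is in the style of Edwards and Sokal (1988). The self-bounding step is in the spirit of trickle-down arguments (Oppenheim, 2018; Anari, Koehler and Vuong, 2024).

**Lemma 6.** *Let $\rho<1/2$ and let $X$ have an admissible law. There is a random variable $\omega$ such that, for every function $G$ of $X$:*

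*(i) the law of $X$ given $\omega$ is free;*

*(ii) $\operatorname{Var}\mathbb E[G\mid\omega]\le\rho\operatorname{Var}G$;*

*(iii) $\mathbb E_S\operatorname{Var}\mathbb E[G\mid X_S]\le\dfrac{p\chi}{1-\rho}\operatorname{Var}G$ for every $p$-sparse $S$.*

*Proof.* Given $X$, mark each pair $(f,s)$ independently with probability $1-\kappa/\gamma_{f,s}(X)$. Let $\omega$ record the marked pairs and the values at their sites. Given $\omega$, an unmarked pair contributes the constant $\kappa$, and a marked pair involves only pinned sites. This proves (i).

Let $r$ be the best constant in (ii). For a $p$-sparse $S$ and centred $G$, put $G_S=\mathbb E[G\mid X_S]$ and $QG=\mathbb E_SG_S$. Applying Lemma 5(ii) given $\omega$,
$$(1-r)\operatorname{Var}QG\le\mathbb E\operatorname{Var}(QG\mid\omega)\le p\chi\,\mathbb E_S\operatorname{Var}G_S=p\chi\langle G,QG\rangle .$$
Taking a top eigenfunction of the positive semidefinite operator $Q$ on centred functions gives
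$$(1-r)\|Q\|\le p\chi. \tag{5}$$

Now select each pair $(f,s)$ independently with probability $1-\kappa^2$, and let $S$ be the union of the selected sets $N(f,s)$. This set is $\Upsilon(1-\kappa^2)$-sparse. We can generate $\omega$ from the selection and $X_S$, by marking each selected pair with probability $(1-\kappa/\gamma_{f,s})/(1-\kappa^2)$. Hence $r\le\|Q\|$ for this $S$, and (5) gives
$$r(1-r)\le\rho/2<1/4. \tag{6}$$

Replace every $\gamma$ by $\kappa^{1-\tau}\gamma^\tau$, for $0\le\tau\le1$. The support of $X$ does not change, and the joint law of $(X,\omega)$ is continuous in $\tau$. So is $r$: a value of $\omega$ whose probability tends to zero contributes at most $\|G\|_\infty^2\mathbb P(\omega)$ to $\mathbb E(\mathbb E[G\mid\omega]^2)$. At $\tau=0$ nothing is marked and $r=0$. By (6), $r$ never equals $1/2$. Thus $r<1/2$ at $\tau=1$, and (6) gives $r\le\rho$. Part (iii) follows from (5). ∎

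Part (ii) gives $\operatorname{Var}R\le2\,\mathbb E\operatorname{Var}(R\mid\omega)$. Under a free law, sites at a common time are independent. So if $R$ depends on at most $n$ sites at a common time, with oscillations at most $c$, then under any admissible law
$$\operatorname{Var}R\le nc^2/2. \tag{7}$$

**Lemma 7.** *If $R$ is a function of at most $k$ independent variables, with oscillations at most $c$, then*
$$\mathbb E|R-\mathbb ER|\le c\sqrt{k/(2\pi)}\,\big(1+O(k^{-1/4})\big),$$
*with an absolute implied constant.*

*Proof.* Scale so that $c=2/\sqrt k$. The martingale increments $d_1,\dots,d_k$ of $R$ satisfy $|d_i|\le2/\sqrt k$ and have conditional variance at most $1/k$. With $Z$ standard normal, $\Phi(x)=\mathbb E|x+\sigma Z|$ is convex, dominates $|x|$ and has $|\Phi'''|\le\sigma^{-2}$.

Following Lindeberg, replace $d_k,\dots,d_1$ in turn by independent $N(0,1/k)$ variables. In each Taylor expansion the first-order terms vanish, and convexity makes the Gaussian second-order term the larger one. Hence
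$$\mathbb E|R-\mathbb ER|\le\mathbb E\Phi(Z)+O(\sigma^{-2}k^{-1/2})=\sqrt{2(1+\sigma^2)/\pi}+O(\sigma^{-2}k^{-1/2}).$$
Take $\sigma^2=k^{-1/4}$. ∎

## Appendix B. Proof of Theorem 1

In case (b), $\rho\le4\Upsilon\chi\delta=O(k^{-1/2})$. We may therefore assume $\rho<1/2$ in both cases.

Fix numbers $c_v\ge0$. Let $\mathcal B$ be the set of functions $B$ with $\operatorname{osc}_{(v,s)}B\le c_v$ at every site. Define
$$a_f=\sup|\operatorname{Cov}_\mu(\psi,B)|,\qquad A_v=c_v+2\delta\sum_{f:\,v\in N(f)}a_f .$$
The supremum is over admissible $\mu$, all $B\in\mathcal B$, all times $s$, and functions $\psi$ of $X_{N(f,s)}$ with $|\psi|\le1$. It is finite because there are finitely many sites.

**Lemma 8.** *Let $\mu$ be admissible, $B\in\mathcal B$, $(v,s)\in U$ and $R(x_U)=\mu^{x_U}(B)$. Then $\operatorname{osc}_{(v,s)}R\le\chi A_v$. Suppose in addition that $U$ contains those of $(v,s\pm1)$ that exist, and contains $N(f,s)$ for some $f$ with $v\in N(f)$. Then $\operatorname{osc}_{(v,s)}R\le A_v-2\delta a_f$.*

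*Proof.* We compare two pinned values at $(v,s)$ by changing one term at a time, as in Weitz (2006). Keep the site pinned at the first value. Substitute the second value for the argument $x_{v,s}$, first in $B$, then in each $\gamma_{f,s}$, then in the two adjacent $q$'s. Every intermediate law is admissible, and the modified $B$ lies in $\mathcal B$. At the end we have the expectation under the second pinned value.

The substitution in $B$ changes the expectation by at most $c_v$. To pass from $\gamma_{f,s}$ to its modification $\gamma'$, interpolate by $\gamma_{f,s}^{1-\tau}(\gamma')^\tau$. The derivative of the expectation is $\operatorname{Cov}(B,\log(\gamma'/\gamma_{f,s}))$, so the cost is at most $2\delta a_f$. A substitution in a $\gamma$ or $q$ whose arguments are all pinned costs nothing. This proves the second assertion.

The substitution in $q_{v,s}$ multiplies the law by a function of $x_{v,s+1}$ with values in $[1/\chi,\chi]$. By (4), it costs at most $\lambda$ times the oscillation of the expectation under pinning of $(v,s+1)$. The predecessor of that site is pinned.

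Let $\ell$ be the supremum of the oscillation over all instances of the lemma, for this $v$, in which the predecessor is pinned. Then $\ell\le A_v+\lambda\ell$, so $\ell\le A_v/(1-\lambda)$. The same holds with time reversed. The total cost is at most $A_v+2\lambda A_v/(1-\lambda)=\chi A_v$. ∎

**Lemma 9.** *Put $A=\max_{v\in N(f)}A_v$ and $A'=A-2\delta a_f$. Then $a_f\le\chi A\sqrt{k/2}$. In case (b), for each $\eta>0$ and all sufficiently large $k$,*
$$a_f\le\chi\sqrt{k/(2\pi)}\,(A'+\eta A).$$

*Proof.* Fix $\mu,B,s,\psi$ and an integer $w\ge0$. Let $U$ consist of the sites $(v,s')$ with $v\in N(f)$ and $|s'-s|\le w$. Put $R=\mu^{X_U}(B)$, so that $\operatorname{Cov}(\psi,B)=\operatorname{Cov}(\psi,R)$. With $w=0$, Lemma 8 and (7) give the first assertion.

For the second, take $w\ge1$. By Lemma 8, the oscillations of $R$ are at most $A'$ when $|s'-s|<w$, and at most $\chi A$ when $|s'-s|=w$. With $\omega$ from Lemma 6,
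$$\operatorname{Cov}(\psi,R)=\mathbb E\operatorname{Cov}(\psi,R\mid\omega)+\operatorname{Cov}\big(\mathbb E[\psi\mid\omega],\mathbb E[R\mid\omega]\big). \tag{8}$$

Given $\omega$, the coordinates of $X_{N(f,s)}$ are independent. By Lemma 5(i), the conditional expectation of $R$ given these coordinates has oscillations at most $\chi A'+2\lambda^w\chi A$. Lemma 7 bounds the absolute value of the first term of (8) by
$$\chi\sqrt{k/(2\pi)}\,(A'+2\lambda^wA)\big(1+O(k^{-1/4})\big).$$

Next reveal the sites of $U$ one at a time, still given $\omega$. By Lemma 5(i), each martingale increment of $R$ has range at most $\chi^2A$. Thus $\operatorname{Var}(R\mid\omega)\le k(2w+1)\chi^4A^2/4$, and $\operatorname{Var}R\le k(w+1)\chi^4A^2$. Lemma 6(ii) bounds the absolute value of the second term of (8) by $\rho\chi^2A\sqrt{k(w+1)}$.

Choose $w$ with $2\lambda^w\le\eta/2$. Since $\rho=O(k^{-1/2})$ and $A'\le A$, the assertion follows for large $k$. ∎

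**Proposition 10.** *Let $\mu,\mu'$ be admissible laws with the same $\phi$ and $q$. Suppose each ratio $\gamma'_{f,s}/\gamma_{f,s}$ depends only on variables in $W\subseteq V$. In either case of Theorem 1, their marginals on $J\times\{t\}$ are within $\sqrt{|J|/k}\;\mathcal E(\operatorname{dist}(J,W))$ in total variation.*

*Proof.* Put $B=\sum_{f,s}\log(\gamma'_{f,s}/\gamma_{f,s})$. Then $B\in\mathcal B$ with $c_v=c\,\mathbf 1_{v\in W}$ and $c=4\Upsilon\delta$. The laws $\mu_\tau\propto e^{\tau B}\mu$, $0\le\tau\le1$, are admissible and join $\mu$ to $\mu'$.

Set $\zeta=\theta_0$ in case (a). In case (b), set $\zeta=\theta_+$ and choose $\eta\le1/2$ with $\theta(1+2\eta)\le\theta_+$. The sum in $A'$ has at most $\Upsilon-1$ terms, and the sum in $A$ has at most $\Upsilon\le2(\Upsilon-1)$. In both cases Lemma 9 therefore gives
$$a_f\le\chi\sqrt{k/2}\,\max_{v\in N(f)}c_v+\zeta\max_{f':\,N(f')\cap N(f)\ne\emptyset}a_{f'} .$$

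Let $\alpha_r$ be the largest $a_f$ with $\operatorname{dist}(N(f),W)\ge r$, or zero if there is no such factor. Then
$$\alpha_0\le \frac{c\chi\sqrt{k/2}}{1-\zeta},\qquad \alpha_r\le\zeta\alpha_{r-1}\quad(r\ge1).$$
With $r=\operatorname{dist}(J,W)$, every $v\in J$ thus has
$$A_v\le c\,\Gamma_r,\qquad \Gamma_r=\mathbf 1_{r=0}+\frac{\theta_0\,\zeta^{\max(r-1,0)}}{1-\zeta}.$$

For an event $E$ determined by $J\times\{t\}$, Lemma 8 and (7) give
$$\Big|\frac{d}{d\tau}\mu_\tau(E)\Big|=\big|\operatorname{Cov}_{\mu_\tau}\big(\mathbf 1_E,\mu_\tau^{X_{J\times\{t\}}}(B)\big)\big|\le\tfrac12\,\chi c\,\Gamma_r\sqrt{|J|/2}=\theta_0\Gamma_r\sqrt{|J|/k}.$$
In case (a), $\theta_0\Gamma_r=\theta_0^{r+1}/(1-\theta_0)$. In case (b), $\theta_0\le2\sqrt\pi$, so $\theta_0\Gamma_r\le C\theta_+^r$. Integrate over $\tau$. ∎

*Proof of Theorem 1.* Localization replaces by $1$ only factors whose variables are all at distance at least $m+1$ from $K$. Proposition 10 gives the first bound.

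For a path $z=z_{1:T}$ outside $K$, let $\mu_z$ be the admissible law obtained from the posterior by substituting $z$ for the outside variables in every likelihood factor. The exact posterior of $X^K_{1:T}$ is a mixture of the $K$-marginals of the laws $\mu_z$. So is (3). To see this, insert (2), expand the product over time, and note that $F_m(K)$ contains every factor meeting $K$.

Any two laws $\mu_z,\mu_{z'}$ satisfy the hypothesis of Proposition 10 with $W=\partial K$. The second bound follows by convexity. ∎

## Appendix C. Proof of Theorem 2

Put $\beta=1-\kappa$, so that $1\pm\beta\in[\kappa,1/\kappa]$ and $\beta\sim\delta\asymp k^{-1/2}$. Observations are signs or pairs of signs, and densities are with respect to the uniform law. Constants may depend on $\Upsilon,\chi,\theta,\theta_-$, but not on $k$ or on the height of the tree.

### C.1 Amplification on a tree

Let $n$ be the largest odd integer below $k$. Each tree variable carries a spin $x\in\{\pm1\}$, initially uniform, with transition probability $(1+\lambda xz)/2$.

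A tree of height $0$ is one variable, called a leaf, with $\Upsilon-1$ *seed factors* specified later. A tree of height $H\ge1$ has a root with $\Upsilon-1$ factors. Each of them joins the root to the roots of its own $n$ trees of height $H-1$, and has density
$$1+\beta\,y\,x\operatorname{Maj}(x^1,\dots,x^n).$$
The model consists of $j$ trees of height $H$. Their roots form $J$ and are joined by a constant factor. All observed signs are $+1$.

Let $\Lambda=(\lambda^{|s-t|})_{s,t\le T}$, with top eigenvalue $\chi_T$. If $\chi=1$, take $T=1$. Otherwise take $T\ge2$ with $\theta\chi_T/\chi>\theta_-$. This is possible because the Rayleigh quotient of the constant vector tends to $\chi$. In both cases $\Lambda$ has positive entries. Let $\mathbf e$ be its positive eigenvector, scaled to have largest entry $1$.

For odd $l$, let $M_l(u)$ be the mean of the majority of $l$ independent signs of mean $u$. Then
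$$M_l'(u)=M_l'(0)(1-u^2)^{(l-1)/2},\qquad M_l'(0)=l\,2^{1-l}\binom{l-1}{(l-1)/2}\sim\sqrt{2l/\pi}.$$
So $M_l$ is increasing, and for $0\le u\le1$,
$$M_l(u)\ge M_l'(0)\,u\,(1-u^2)^{l/2}. \tag{9}$$

**Lemma 11.** *Suppose each seed factor contributes $\prod_t(1+\beta b^0_tx_t)$ to the likelihood of the path of its leaf, where $b^0\in[0,1]^T$ is nonzero. For large $k$, the posterior mean $u$ of a root spin at time $T$ satisfies*
$$c\beta\min\{1,\|b^0\|_\infty\theta_-^H\}\le u\le C\beta .$$

*Proof.* Sum out the variables from the leaves upwards. Each factor sends to its parent variable a message
$$\Psi(x)=\mathbb E\prod_t(1+\beta x_t\xi_t),\qquad \xi\in[-1,1]^T .$$
At the seeds, $\xi=b^0$. The parent's path has law $\nu\propto P\Psi^{\Upsilon-1}$ given the observations below it, where $P$ is the prior path law. At the next level, $\xi'$ is the coordinatewise majority of $n$ independent paths with law $\nu$.

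Write $b_t=\mathbb E\xi_t$ and $d=\max_{|I|\text{ odd}}|\mathbb E\prod_{t\in I}\xi_t|$, with primes for the next level. We claim that at every level
$$b\ge0,\qquad d\le\|b\|_\infty/\beta. \tag{10}$$
This holds at the seeds. Assume it at some level. We have $\Psi=1+O(\beta)$ and
$$\Psi(x)-\Psi(-x)=2\beta\sum_sb_sx_s+O(\beta^3d).$$
It follows that
$$\nu(x)-\nu(-x)=P(x)\Big\{2(\Upsilon-1)\beta\sum_sb_sx_s+O(\beta^2\|b\|_\infty)\Big\}. \tag{11}$$
Since $\Lambda$ has positive entries, the mean $u_t$ of $x_t$ under $\nu$ is
$$u_t=(1+O(\beta))\,(\Upsilon-1)\,\beta\,(\Lambda b)_t\asymp\beta\|b\|_\infty. \tag{12}$$
By (9), $b'_t=M_n(u_t)\ge c\|b\|_\infty$ for every $t$.

Let $\bar\nu$ be the image of $\nu$ under $x\mapsto-x$. By (11), the chi-squared divergence of $\bar\nu$ from $\nu$ is $O(\beta^2\|b\|_\infty^2)$, and hence so is the relative entropy. Odd moments of $\xi'$ change sign when $\nu$ is replaced by $\bar\nu$. Pinsker's inequality gives
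$$d'\le\|\nu^{\otimes n}-\bar\nu^{\otimes n}\|\le C\sqrt n\,\beta\|b\|_\infty\le C'\|b'\|_\infty .$$
So (10) passes to the next level when $k$ is large.

Now suppose $b\ge\alpha\mathbf e$ with $0<\alpha\le\alpha_*$. By (12), (9) and monotonicity of $M_n$,
$$b'\ge(1-o(1))(1-C\alpha_*^2)\,\theta\,\frac{\chi_T}{\chi}\,\alpha\,\mathbf e\ge\theta_-\alpha\,\mathbf e,$$
provided $\alpha_*$ is a small enough constant and $k$ is large. After the first step we have $b\ge c\|b^0\|_\infty\mathbf e$, and we may take $c\le\alpha_*$. Each later step replaces $\alpha$ by $\min\{\alpha_*,\theta_-\alpha\}$. The messages entering a root therefore have $\|b\|_\infty\ge c\min\{1,\|b^0\|_\infty\theta_-^H\}$. Apply (12). ∎

The roots are independent under the exact posterior. Let $l$ be the largest odd integer not exceeding $j$. Under any law invariant under flipping all spins, the majority of $l$ roots has mean zero. By (9) and Lemma 11, the distance on $J$ between $\pi_T$ and such a law is at least
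$$\tfrac12M_l(u)\ge c\sqrt{j/k}\,\min\{1,\|b^0\|_\infty\theta_-^H\}. \tag{13}$$

### C.2 The seed factors

*Part (a).* Take $H=m+1$ and unary seed factors $1+\beta yx$, so that $b^0=(1,\dots,1)$. Localization around $J$ deletes all seed factors. The prior and the remaining factors are invariant under flipping all spins, so (13) applies.

*Part (b).* Take $H=D$ and let $K$ consist of all tree variables. Enlarge the state to $(x,x')\in\{\pm1\}^2$, initially uniform. Tree variables move from $(x,x')$ to $(z,z')$ with probability $(1+\lambda xz)/4$, which leaves the law of their spins unchanged.

Each seed factor joins its leaf $v$ to a new variable $\bar v\notin K$, which moves with probability $(1+\lambda xz')/4$. Thus the first sign of $\bar v$ is drawn afresh at each step, and its second sign is a noisy copy of its previous first sign. The seed density is
$$\big(1+\tfrac\beta2\,y\,x_vx_{\bar v}\big)\big(1+\tfrac\beta2\,y'x'_{\bar v}\big)\in[\kappa,1/\kappa].$$

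Under the prior, the pairs $(x_{\bar v,t},x'_{\bar v,t+1})$ are independent over $t$, and each has correlation $\lambda$. Summing out $\bar v$ gives $\prod_{t<T}(1+\lambda\beta^2x_{v,t}/4)$. Lemma 11 applies with $\|b^0\|_\infty=\lambda\beta/4\asymp k^{-1/2}$.

Under any one-step prediction $\hat\pi_t$, however, the signs $x_{\bar v}$ are uniform, mutually independent and independent of everything else. In (2), the seed factors therefore contribute a constant, whatever $m$ and the other blocks are. The law (3) is invariant under flipping all spins, and (13) completes the proof. ∎

## Appendix D. Proof of Theorem 3

Since $\tanh\delta\le1-\kappa^2$ and $\rho<1/2$, we have $\vartheta\le\rho<1$.

Consider first a single observation $Y^f_s$, under any law of $X$. By (4), its conditional laws given two values of $X_{N(f,s)}$ are within $\tanh\delta$ of each other. The same holds for the conditional laws of $X_{N(f,s)}$ given two values of $Y^f_s$. Conditioning on $Y^f_s$ and then on $X_{N(f,s)}$ is thus a self-adjoint operator on functions of $X_{N(f,s)}$ that contracts their range by $\tanh^2\delta$. Hence, for any function $R$ of $X$,
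$$\operatorname{Var}\mathbb E[R\mid Y^f_s]\le\tanh^2\delta\;\operatorname{Var}\mathbb E[R\mid X_{N(f,s)}]. \tag{14}$$

Replace $Y^f_s$ by an observation that reveals $X_{N(f,s)}$ with probability $\tanh^2\delta$ and otherwise reveals nothing. By (14), applied conditionally on all other observations, this cannot decrease the variance of the posterior mean of $R$. We may make any number of such replacements in turn.

For $r\ge0$, let $\mathcal Y_r$ be generated by the observations of the factors in $F_r(K)$. Let $\mathcal Z_r$ be generated by all observations and by the paths of the variables at distance greater than $r$ from $K$. Then
$$\mathcal Y_r\subseteq\mathcal Y_{r+1}\subseteq\sigma(Y_{1:T})\subseteq\mathcal Z_{r+1}\subseteq\mathcal Z_r .$$
Define
$$\Delta_r=\big\|\mathbb E[G\mid\mathcal Z_r]-\mathbb E[G\mid\mathcal Y_r]\big\|_2^2,\qquad \Delta'_r=\big\|\mathbb E[G\mid\mathcal Z_{r+1}]-\mathbb E[G\mid\mathcal Y_r]\big\|_2^2 .$$
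By orthogonality, $\Delta_0\le\operatorname{Var}G$ and $\Delta_{r+1}\le\Delta'_r$, and the quantity in the theorem is at most $\Delta'_m$. It suffices to prove $\Delta'_r\le\vartheta\Delta_r$.

Put $R=\mathbb E[G\mid\mathcal Z_r]$. It depends only on $\mathcal Y_r$ and on the paths at distance exactly $r+1$. Let $\mathcal H$ be generated by $\mathcal Y_r$ and the paths at distance greater than $r+1$. Those paths are independent of the pair formed by $\mathcal Y_r$ and the nearer paths. Hence $\mathbb E[R\mid\mathcal H]=\mathbb E[G\mid\mathcal Y_r]$, and
$$\Delta_r=\mathbb E\operatorname{Var}(R\mid\mathcal H),\qquad \Delta'_r=\mathbb E\operatorname{Var}\big(\mathbb E[R\mid\mathcal Z_{r+1}]\mid\mathcal H\big).$$

Given $\mathcal H$, the law of $X$ is admissible. The $\sigma$-field $\mathcal Z_{r+1}$ adds to $\mathcal H$ the observations outside $F_r(K)$. Replace all of these as above. The only newly revealed sites belong to variables at distance exactly $r+1$. Each such variable has a factor in $F_r(K)$, so it has at most $\Upsilon-1$ factors outside $F_r(K)$. The newly revealed set is therefore $(\Upsilon-1)\tanh^2\delta$-sparse. Lemma 6(iii) gives $\Delta'_r\le\vartheta\Delta_r$. ∎

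## Appendix E. Proof of Theorem 4

### E.1 The model and its Graph Filter

Put $\beta=1-\kappa$, and define $\lambda_0\in(0,1)$ by $(1+\lambda_0)/(1-\lambda_0)=\sqrt\chi$. Every variable has two signs $(x,x')$, which follow independent stationary symmetric chains with correlation $\lambda_0$.

Use the graph of Theorem 2(b) with $\Upsilon=2$, $j=n$ and $H=D$, and the same sets $J$ and $K$. Give the tree factors and seed factors the respective densities
$$1+\tfrac\beta2\,y\big(x-\operatorname{Maj}(x^1,\dots,x^n)\big),\qquad 1+\tfrac\beta3\,y\big(1+x_v+x'_vx'_{\bar v}\big).$$
Both lie in $[\kappa,1/\kappa]$.

For each leaf $v$, flipping $x'_v$ and $x'_{\bar v}$ together preserves the initial law, the transitions and every factor. By induction it preserves $\tilde\pi_t$ and $\hat\pi_t$. So $\hat\pi_t^{V\setminus K}$ is invariant under flipping any single $x'_{\bar v}$, and these signs are independent and uniform under it.

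By (2) and (3), the Graph Filter on $K$ is therefore the exact filter for the tree in which each seed density is replaced by
$$\bar g(x,y)=1+\tfrac\beta3\,y(1+x).$$
This holds for every $m$ and every partition containing $K$.

In this modified tree, let $\nu_v$ be the posterior of $(x_{v,1},x_{v,2})$ given the observations below $v$. At a root, its second marginal is the output of the Graph Filter. Below, $\mathbb E$ refers to the true model. We show that $\mathbb E\,\nu_v(x_t)\ge h$ for every tree variable $v$ and $t=1,2$.

### E.2 A two-step calculation

Suppose a spin has likelihood proportional to $\prod_{t=1}^2(1+\ell(y_t)x_t)$, where $\ell(+)=a$, $\ell(-)=-b$ and $a,b\in(0,1)$. Its posterior mean at time $2$ is
$$\hat x_2(y_1,y_2)=\frac{\ell(y_2)+\lambda_0\ell(y_1)}{1+\lambda_0\ell(y_1)\ell(y_2)},$$
and $\hat x_1$ is obtained by exchanging $y_1$ and $y_2$. For either $t$,
$$S_=:=\hat x_t(+,+)+\hat x_t(-,-)=\frac{(1+\lambda_0)(a-b)(1-\lambda_0ab)}{(1+\lambda_0a^2)(1+\lambda_0b^2)},$$
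$$S_{\ne}:=\hat x_t(+,-)+\hat x_t(-,+)=\frac{(1+\lambda_0)(a-b)}{1-\lambda_0ab}.$$
If $a\ne b$, both sums have the sign of $a-b$, and $|S_=|<|S_{\ne}|$.

### E.3 Creation and propagation of the bias

*At a leaf.* The likelihood $\bar g$ has $a=\beta/(3+\beta)<b=\beta/(3-\beta)$. The product $x'_vx'_{\bar v}$ is centred, independent of $x_v$, and has correlation $\lambda_0^2$ between the two times. So the true density of the seed observations $(y_1,y_2)$ equals their density in the modified tree plus $\beta^2\lambda_0^2y_1y_2/9$. Under the modified density, $\hat x_t$ has mean zero. Hence
$$\mathbb E\,\nu_v(x_t)=\frac{\beta^2\lambda_0^2}{36}\,(S_=-S_{\ne})=:h_0>0 .$$

*At an internal variable.* First consider the posterior computed as though the majority of its children were $+1$ at both times. The likelihood $1+\frac\beta2y(x-1)$ has $a=\beta/(2-\beta)>b=\beta/(2+\beta)$. The true law of the two observations of this factor is invariant under $y\mapsto-y$. The resulting posterior mean therefore has expectation at least $h_1:=S_=/2>0$, with $S_=$ evaluated at these $a,b$. Neither $h_0$ nor $h_1$ depends on $n$.

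Put $h=\min\{h_0,h_1/2\}$, and suppose the claim holds for the $n$ children. Their subtrees are independent and identically distributed under the true model. Draw one path from each child's law $\nu$. After averaging over the data, these paths are independent and have mean at least $h$ at both times. By Hoeffding's inequality, the probability that the product of the children's laws gives to a negative majority at either time has expectation at most $2e^{-nh^2/2}$.

The message to the parent differs from the one just considered by at most $\kappa^{-2}$ times that probability. Messages take values in $[\kappa^2,\kappa^{-2}]$, where the posterior mean is a Lipschitz function of the message. Thus
$$\mathbb E\,\nu_v(x_t)\ge h_1-C_\kappa e^{-nh^2/2}\ge h$$
once $n$ exceeds a bound that does not depend on the height. The claim follows by induction.

*At the roots.* The exact posterior mean of a root spin has expectation zero. Its mean under the Graph Filter has expectation at least $h$. This gives the first assertion of the theorem.

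For the second, take $E=\{\sum_{v\in J}x_v>nh/2\}$. The $n$ trees are independent, so Hoeffding's inequality gives
$$\mathbb E\,\tilde\pi_2(E)\ge1-e^{-nh^2/8},\qquad \mathbb E\,\pi_2(E)=\mathbb P(X_2^J\in E)\le e^{-nh^2/8}.\qquad∎$$
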